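# ADMISSIBILITY OF THE MAXIMUM RESIDUAL DOWN METHOD WITHOUT NORMALITY

Claude

*Autonomous unpublished manuscript*

The maximum residual down (MRD) method of Cohen, Sackrowitz and Xu [*Ann. Statist.* **37** (2009) 1518–1544] is admissible for testing correlated normal means. That theorem and its extensions depend on exponential family theory. We show that the conclusion holds far outside exponential families. When the scale is unknown, MRD is admissible under each elliptical density separately, with no condition on moments, smoothness or shape. When the scale is known, MRD is admissible under each smooth elliptical density with power tails, provided the last critical value exceeds a threshold. For the multivariate $t$ distribution with $\kappa$ degrees of freedom, the threshold $\sqrt{\kappa/(\kappa+2)}<1$ suffices. The scatter matrix may be singular, so the hypotheses may be linearly dependent. We also characterize the admissible scale invariant tests for a large class of elliptical densities.

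## 1. Introduction

A multiple testing procedure is called admissible for the vector risk if none of the individual tests it induces can be improved in size and power. This requirement is not easy to meet when the data are dependent. For correlated normal variables and two-sided alternatives, the usual step-up and step-down procedures fail it [Cohen and Sackrowitz (2008)].

Cohen, Sackrowitz and Xu (2009), hereafter CSX, introduced the maximum residual down (MRD) method to remedy this. Their Theorem 3.1 states that MRD is admissible when $\mathbf X$ is normal with covariance matrix $\sigma^2\Sigma$, where $\Sigma$ is known and positive definite and $\sigma$ is known or unknown. The proof shows that certain acceptance sections are intervals and then applies a theorem of Matthes and Truax (1967).

Later work has enlarged the class of procedures with this interval property. Cohen and Sackrowitz (2012) construct such procedures for pairwise differences in several models. Ghosh and Chakrabarti (2015, 2026) allow the residuals to pass through increasing transformations that depend on the stage, the coordinate and the past, and they obtain admissibility in the normal model with positive definite $\Sigma$. In all of these papers the passage from intervals to admissibility is the Matthes–Truax theorem, which requires an exponential family.

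In this paper the errors have a *fixed* spherically symmetric density $f$. Kariya and Eaton (1977) and King (1980) proved optimality properties of single normal theory tests over classes of such densities. When $f$ ranges over a class, a competitor must perform well for every member, and this restricts it severely. Here a competitor may be tailored to the one true $f$, and the null family need not be complete. We prove the following.

(1) If $\sigma$ is unknown, MRD is admissible for every $f$ and all positive critical values. The interval property alone does not imply this (Example 4.1).

(2) If $\sigma$ is known, MRD is admissible for every smooth $f$ with power tails, once its last critical value exceeds a number depending only on $f$. A last critical value of at least 1 suffices for all multivariate $t$ distributions, including the Cauchy. Some condition on $f$ is needed (Example 4.2).

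(3) These results, and the theorem of CSX itself, hold for singular $\Sigma$ with a natural definition of MRD.

(4) If $\sigma$ is unknown, a scale invariant test that is admissible under normality is admissible for every $f$ with $\int |x|^{-1}f(x)\,dx<\infty$. The exponent 1 cannot be lowered.

As in CSX, admissibility refers to the vector risk. We make no claim about the sum of the individual risks.

Section 2 describes the model and the method. Section 3 contains the main theorem. Section 4 gives admissibility and inadmissibility results for other procedures, and Section 5 treats some standard models. The longer proofs are in the Appendix.

## 2. MRD method

We observe
$$
W=\xi+\sigma\epsilon\in\mathbb R^N,\qquad \xi\in V, \tag{2.1}
$$
where $V$ is a subspace of dimension $d\ge2$ and $\epsilon$ has a spherically symmetric Lebesgue density $f$. Let $a_1,\dots,a_M$ be nonzero vectors that span $V$. Put $X_i=a_i'W$, $\mu_i=a_i'\xi$ and $\Sigma=(a_i'a_j)$. Every nonnegative definite matrix of rank $d$ with positive diagonal arises in this way. The problem is to test
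$$
H_i:\mu_i=0\quad\text{vs.}\quad K_i:\mu_i\ne0,\qquad i=1,\dots,M .
$$

When $\sigma$ is known, we take $\sigma=1$ and $N=d$, so that $W$ is equivalent to $\mathbf X$. When $\sigma>0$ is unknown, we take $N>d$ and put $T=|W|^2$. For normal $f$ and $d=M$ these are the two models of CSX, and $T$ is their statistic $\nu s^2+\mathbf X'\Sigma^{-1}\mathbf X$ with $\nu=N-d$.

A *flat* is a subspace spanned by a subset of the $a_i$, the zero subspace included. If $F'\subset F$ are flats with $\dim F'=\dim F-1$, let $v$ be a unit vector in $F$ orthogonal to $F'$, and define
$$
U(F,F')=|v'W|\quad(\sigma\text{ known}),\qquad U(F,F')=|v'W|/T^{1/2}\quad(\sigma\text{ unknown}). \tag{2.2}
$$

Let $C_1,\dots,C_d$ be positive constants and let $F_0=V$. At stage $m$, maximize $U(F_{m-1},F')$ over $F'$, breaking ties by a fixed ordering of the flats. If the maximum is less than $C_m$, stop. Otherwise let $F_m$ be the maximizer and continue, stopping in any case after stage $d$. Accept $H_i$ if and only if $a_i$ lies in the last flat reached.

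If $\Sigma$ is nonsingular, $F'$ is obtained by deleting one remaining index $j$. Then $v'W$ is, up to sign, the standardized residual of $X_j$ on the other remaining variables, and the procedure is exactly that of CSX.

A test $\psi$ of $H_i$, possibly randomized, is *as good as* $\phi$ if its rejection probability is no larger at every null point and no smaller at every alternative. The test $\phi$ is *admissible* if every such $\psi$ has the same power function as $\phi$. A multiple testing procedure is admissible if all of its individual tests are.

## 3. Admissibility of MRD

Lemma 3.1 records three geometric properties of MRD. For unknown $\sigma$, Lemma 3.2 shows that a competitor must match two conditional moments of the MRD test, and Lemma 3.3 shows that it must then coincide with that test. For known $\sigma$ we use a different device, given in Lemma 3.4. Theorem 3.1 combines these facts.

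Fix $i$ and choose orthonormal coordinates $W=(y,z,e)$. Here $y=a_i'W/|a_i|$, the vector $z\in\mathbb R^{d-1}$ is the component in $V\cap a_i^\perp$, and $e$ is the component in $V^\perp$, absent when $\sigma$ is known. Correspondingly $\xi=(\theta,\eta,0)$, and $H_i$ says that $\theta=0$. Put $r=(y^2+|e|^2)^{1/2}$.

A *section* is a line on which $z$ is fixed if $\sigma$ is known, and a sphere on which $(z,r)$ is fixed if $\sigma$ is unknown. A test has the *interval property* if, on almost every section, it is almost everywhere the indicator of $\{y\notin I\}$ for some interval $I$.

LEMMA 3.1. *Let $\phi$ be the MRD test of $H_i$.*

(i) *$\phi$ has the interval property.*

(ii) *If $\sigma$ is unknown, $\phi=0$ on an open cone containing a point $(0,\eta_0,0)$ with $\eta_0\ne0$.*

(iii) *If $\sigma$ is known, there are $\eta_0\neq0$ and $\rho>0$ such that, with $C=C_d$ and for all large $t$,*
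$$
\phi(y,z)=1\{|y|\ge C\}\qquad\text{whenever } |z-t\eta_0|<\rho t. \tag{3.1}
$$

PROOF. See Appendix. □

Now let $\phi$ be any test and let $\psi$ be as good as $\phi$. Put $h=\psi-\phi$ and $D(\theta,\eta,\sigma)=E\,h(\xi+\sigma\epsilon)$. Translation is continuous in $L^1$, so $D$ is continuous in $\xi$. Hence
$$
D\ge0\ \text{ everywhere},\qquad D=0\ \text{ when }\theta=0. \tag{3.2}
$$

Suppose first that $\sigma$ is unknown. Let $Z$ be standard normal in $\mathbb R^N$, and let $u(\theta,\eta,\tau)=E\,h(\xi+\tau Z)$ be the difference in power under normality. Put $R=|\epsilon|$, and let $S$ be a $\chi_N$ variable independent of $\epsilon$. Then $S\epsilon/R$ is standard normal and independent of $R$. Therefore
$$
E\,u(\theta,\eta,\sigma R)=E\,D(\theta,\eta,\sigma S)\ge0,\qquad\text{with equality when }\theta=0. \tag{3.3}
$$
For $j=0,1$, let $g_j(z,r)$ be the average of $(y/r)^jh$ over the section $(z,r)$.

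LEMMA 3.2. *Let $\sigma$ be unknown and let $\psi$ be as good as $\phi$.*

(i) *$g_0$ is almost everywhere a function of $r$ alone. If $ER^{-1}<\infty$, so is $g_1$.*

(ii) *If $\phi$ has the property in Lemma 3.1(ii), then $g_0=g_1=0$ almost everywhere, whatever $f$ may be.*

PROOF. See Appendix. □

The next lemma joins (3.3) to the convexity argument of Matthes and Truax (1967).

LEMMA 3.3. *Let $\sigma$ be unknown, let $\phi$ have the interval property and let $\psi$ be as good as $\phi$. If $g_0=g_1=0$ almost everywhere, then $\psi=\phi$ almost everywhere.*

PROOF. Fix $\theta\ne0$, $\eta$ and $\tau$. On a section, the $N(\xi,\tau^2I)$ density is a positive multiple of the strictly convex function $e^{\theta y/\tau^2}$. Let $\ell(y)$ be the chord of this function over the acceptance interval, or a tangent if that interval has length zero.

We have $h\ge0$ inside the interval and $h\le0$ outside it. So $h\,(e^{\theta y/\tau^2}-\ell)\le0$, with strict inequality at almost every point where $h\neq0$. The average of $h\ell$ over the section is zero. Thus, unless $h=0$ almost everywhere, $u(\theta,\eta,\tau)<0$ for all $\theta\ne0$, $\eta$ and $\tau$. This contradicts (3.3). □

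Suppose next that $\sigma$ is known. Write $x=(y,z)$ and $\langle x\rangle=1+|x|$. Let $\Lambda^s$ be the space of smooth functions $P$ such that $\sup_x\langle x\rangle^{|\alpha|-s}|\partial^\alpha P(x)|<\infty$ for every multi-index $\alpha$, with these suprema as seminorms.

We say that $f$ has *power tails* if $f>0$ and, for some $q>d$, $f\in\Lambda^{-q}$ and $|x|^qf(x)$ has a positive limit at infinity. An example is the multivariate $t$ density
$$
f(x)\propto(\kappa+|x|^2)^{-(\kappa+d)/2},\qquad\kappa>0. \tag{3.4}
$$
Let $\mathcal H$ be the set of measurable $h$ with $|h|\le1$ for which $D=h*f$ satisfies (3.2). This set is invariant under translations in $z$.

LEMMA 3.4. *Let $f$ have power tails. There is a finite $C_*(f)>0$ such that, for each $C>C_*(f)$, some function $G$ satisfies*
$$
(|y|-C)\,G(y,z)\ge0,\qquad G(y,z)=O\big(\langle y\rangle^{-q-d}\langle z\rangle^{-q-d}\big) \tag{3.5}
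$$
*and*
$$
\int hG\ \ge\ \int Df\qquad\text{for all }h\in\mathcal H. \tag{3.6}
$$
*For the density (3.4) one may take $C_*(f)=\sqrt{\kappa/(\kappa+2)}$.*

PROOF. See Appendix. □

THEOREM 3.1. *Let $\Sigma$ have any rank $d\ge2$ and let $C_1,\dots,C_d$ be positive. The MRD procedure is admissible in each of the following cases.*

(a) *$\sigma$ is unknown and $f$ is any spherically symmetric density.*

(b) *$\sigma$ is known, $f$ has power tails and $C_d>C_*(f)$. In particular, this covers the multivariate $t$ density with $\kappa$ degrees of freedom when $C_d>\sqrt{\kappa/(\kappa+2)}$.*

(c) *$\sigma$ is known and $f$ is normal.*

PROOF. Case (a) follows from Lemma 3.1(i), (ii), Lemma 3.2(ii) and Lemma 3.3. In case (c) the interval property is sufficient for admissibility [Matthes and Truax (1967); CSX, Lemma 3.1], so Lemma 3.1(i) applies.

In case (b), let $\psi$ be as good as $\phi$, so that $h\in\mathcal H$. Take $G$ from Lemma 3.4 with $C=C_d$, and apply (3.6) to a translate of $h$:
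$$
\iint h(y,z+t\eta_0)\,G(y,z)\,dy\,dz\ \ge\ \iint D(y,z+t\eta_0)\,f(y,z)\,dy\,dz .
$$
For large $t$, (3.1) and (3.5) show that the integrand on the left is nonpositive when $|z|<\rho t$. So the left side is at most
$$
\iint_{|z|\ge\rho t}|G|=O(t^{-q-1}).
$$
If $D$ is not identically zero, it is bounded away from zero on some ball. The right side is then at least $ct^{-q}$ for some $c>0$, a contradiction as $t\to\infty$. Hence $D\equiv0$. □

REMARK 3.1. The threshold in (b) depends only on $f$, and no condition is placed on the other critical values. We have not determined whether MRD is admissible at or below the threshold.

## 4. Other procedures and the role of the interval property

A test is *scale invariant* if $\phi(tx)=\phi(x)$ for all $t>0$.

THEOREM 4.1. *Let $\sigma$ be unknown.*

(i) *If $E|\epsilon|^{-1}<\infty$, every scale invariant test with the interval property is admissible.*

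(ii) *If $f(x)=f_0(|x|^2)$ with $f_0$ strictly convex, every admissible test has the interval property.*

PROOF. See Appendix. □

The moment condition holds whenever $f$ is bounded near the origin. Both parts apply to the normal density and to every multivariate $t$ density, so these models all have the same admissible scale invariant tests. Part (ii) for the normal density, followed by part (i), gives the first assertion in item (4) of the Introduction.

The proof of Lemma 3.1(i) is unchanged if each statistic (2.2) is replaced by an increasing function of itself. Thus part (i) also covers the two-sided procedures of Ghosh and Chakrabarti (2026), with the residuals divided by $T^{1/2}$.

The next example shows that no negative moment of order less than 1 suffices in part (i).

EXAMPLE 4.1. Let $0<\alpha<1$ and $\epsilon=R_0Z$, where $\log R_0$ is independent of $Z$ and has density $(\alpha/2)e^{-\alpha|s|}$. Then $E|\epsilon|^{-p}<\infty$ for $0<p<\alpha$. The tests
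$$
\phi_n=1\{y\sin(nz_1/r)>0\}
$$
are scale invariant, have the interval property and reject with probability $1/2$ at every null point. Let $\psi=1\{|y|>c|e|\}$ be the two-sided $t$-test of the same level. We claim that $\psi$ dominates $\phi_n$ for large $n$.

Under normality with scale $\tau$, the power of $\psi$ is a function $B(x)$ of $x=|\theta|/\tau$. It satisfies $B(x)>1/2$ for $x>0$, and $1-B(x)=O(1/x)$. Let $m_n(x)$ be the infimum of $u(\theta,\eta,\tau)$, computed for $h=\psi-\phi_n$, over all parameters with $|\theta|/\tau=x$. By invariance we may take $\tau=1$ in this infimum.

The function $z_1\mapsto\operatorname{sgn}\sin(nz_1/r)$ has a primitive bounded by $\pi r/n$. Integration by parts shows that its expectation given $(y,e)$ is $O(r/n)$, uniformly in $\eta$. Hence $m_n(x)\to B(x)-1/2$. Also $m_n(x)\ge-\min\{x,1-B(x)\}$, because $u(0,\eta,\tau)=0$, $|\partial_\theta u|\le1/\tau$ and $\phi_n\le1$.

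For $\theta\ne0$, substitute $x=|\theta|/(\sigma R_0)$ in $D=E\,u(\theta,\eta,\sigma R_0)$. The triangle inequality gives
$$
D\ \ge\ \frac\alpha2\,e^{-\alpha|\log(|\theta|/\sigma)|}\int_0^\infty\Big\{m_n^+(x)e^{-\alpha|\log x|}-m_n^-(x)e^{\alpha|\log x|}\Big\}\frac{dx}x .
$$
The integral does not involve the parameters. Since $\alpha<1$, dominated convergence shows that it has a positive limit. This proves the claim.

For known $\sigma$, no result can hold for all $f$.

EXAMPLE 4.2. Let $\sigma$ be known, and let $f$ vanish outside the ball of radius $\rho<C_1$. MRD accepts $H_i$ on the set $\{|y|>\rho,\ |W|<C_1\}$. This set has probability zero under $H_i$ and positive probability under some alternatives. Adding it to the rejection region improves the test, so MRD is inadmissible.

For known $\sigma$ and power tails, on the other hand, the proof of Theorem 3.1(b) uses only (3.1). It therefore applies as well to procedures of the type of Holm (1979) and Benjamini and Hochberg (1995), in contrast with the normal case.

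THEOREM 4.2. *Let $\sigma$ be known, let $f$ have power tails, and suppose that no two of the $a_j$ are parallel. The step-down and step-up procedures based on the statistics $|X_j|/|a_j|$, with critical values $C_1\ge\dots\ge C_M>C_*(f)$, are admissible.*

PROOF. Fix $i$ and choose $\eta_0$ with $a_j'(0,\eta_0)\ne0$ for all $j\ne i$. Let $|z-t\eta_0|<\rho t$, with $\rho$ small and $t$ large. If $|y|\le C_1$, all the other statistics exceed $C_1$, so either procedure rejects $H_i$ exactly when $|y|\ge C_M$. If $|y|>C_1$, both reject $H_i$. Thus (3.1) holds with $C=C_M$, and the proof of Theorem 3.1(b) applies. □

## 5. Treatments vs. control, change point and pairwise difference models

Consider a one-way layout with at least three groups, in which the vector of all errors has a spherically symmetric density. For unknown $\sigma$, assume that some group is replicated, and let $W$ be the data centered at the grand mean. For known $\sigma$, let $W$ be the projection of the data on the space of group contrasts. Orthogonal projection preserves spherical symmetry, and it takes a multivariate $t$ vector to one with the same degrees of freedom. Thus (2.1) holds.

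For treatments vs. control and for change points, $\Sigma$ is nonsingular, and Theorem 3.1 concerns the very procedures of CSX, Section 6. The two-sided procedures in their Tables 1 and 3 have last critical values of about 1.39 and 1.51. They are therefore admissible under every multivariate $t$ distribution with known scale.

For all pairwise differences, $\Sigma$ is singular. The flats correspond to partitions of the groups. Each stage splits one block in two, using the largest standardized difference of pooled means. This is the partitioning method of Cohen and Sackrowitz (2012). Theorem 3.1 applies to it with arbitrary sample sizes, and equally to any other finite family of contrasts of rank at least 2. For singular $\Sigma$, the number of candidate flats at a stage can be exponential in $d$.

## APPENDIX

PROOF OF LEMMA 3.1. (i) The argument follows CSX and Cohen and Sackrowitz (2012). Fix a section. If $\sigma$ is unknown, this fixes $T$. Call a flat *eligible* if it contains $a_i$. Every statistic (2.2) is the absolute value of an affine function of $y$. If $F'$ is eligible, then $v\perp a_i$ and the statistic is constant on the section.

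Run the procedure with only eligible flats as candidates, stopping if there are none. Its path $F_0,\dots,F_{k-1}$ and its stopping stage $k$ do not depend on $y$. The actual procedure accepts $H_i$ if and only if it follows this path and stops at stage $k$. This means that at each stage $m<k$ every ineligible candidate loses to $F_m$, and that at stage $k$ every ineligible candidate has statistic less than $C_k$. Each of these conditions confines $y$ to an interval, and hence so does their conjunction.

(ii) Choose a basis of $V$ from among the $a_j$, beginning with $a_i$. Now let $F_m$ be the span of its first $d-m$ members, and let $v_m$ be a unit vector in $F_{m-1}$ orthogonal to $F_m$. Then $v_m\perp a_i$ for $m<d$, so $v_1$ has the form $(0,\eta_0,0)$.

At $W=v_1$, the flat $F_1$ is the unique maximizer at stage 1, and all the statistics $U(F_1,F')$ vanish. So near $v_1$ the procedure ends at $F_0$ or $F_1$, and accepts $H_i$. Scale invariance gives the cone.

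(iii) Put $(0,\eta_0)=\sum_{m<d}\gamma^mv_m$. For $m<d$ and a unit vector $v\in F_{m-1}$,
$$
v'(0,\eta_0)=\gamma^m\{v'v_m+O(\gamma)\}.
$$
Fix $\gamma>0$ small. Then at $W=(0,\eta_0)$ and for each $m<d$, the flat $F_m$ is the unique maximizer of $U(F_{m-1},\cdot)$, and the maximum is positive.

By continuity and homogeneity, there is $\rho>0$ such that, for large $t$, the procedure passes through $F_1,\dots,F_{d-1}$ whenever $|W-t(0,\eta_0)|<2\rho t$. The last stage then compares $|y|$ with $C_d$. This proves (3.1) for $|y|\le C_d$, and the interval structure found in (i) extends it to all $y$. □

The *spectrum* of a function is the support of its Fourier transform. The next lemma is the local division lemma of Wiener (1932), with a tail bound. We include the short proof.

LEMMA A.1. *Let $\lambda$ be a probability measure on a Euclidean space. There are $\delta>0$ and $k\in L^1$ such that $Q=\lambda*k*Q$ for every $Q\in L^1$ with spectrum in the ball of radius $\delta$. If $\lambda$ has a density $f$ with power tails, we may take $|k|\le Af$ for a constant $A$.*

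PROOF. Let $\beta$ be a Schwartz function with $\hat\beta=1$ on the unit ball. Define $\hat\beta_\delta(\zeta)=\hat\beta(\zeta/\delta)$ and $p=\beta_\delta-\lambda*\beta_\delta$. For small $\delta$,
$$
\|p\|_1\le\int\|\beta-\beta(\cdot-\delta x)\|_1\,\lambda(dx)\le\tfrac12 .
$$
Put $k=\sum_{j\ge0}\beta_\delta*p^{*j}$. On the ball of radius $\delta$ we have $\hat k=1/(1-\hat p)=1/\hat\lambda$, which proves the first assertion.

If $f$ has power tails, then $f\asymp\langle x\rangle^{-q}$. Among $j$ vectors with sum $x$, one has length at least $|x|/j$. It follows that $f*f=O(f)$, that $p=O(f)$, and that
$$
|p^{*j}(x)|\le j\,2^{1-j}\sup_{|x'|\ge|x|/j}|p(x')|\le A\,j^{q+1}2^{-j}f(x).
$$
Summing over $j$ and convolving with $\beta_\delta$ gives the bound. □

LEMMA A.2. *Let $p$ be a bounded Borel function on $\mathbb R$, and let $\lambda$ be a probability measure such that $\int p(s+t)\,\lambda(dt)=0$ for all $s$.*

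(i) *There is $\delta>0$ such that $\int p\,\omega=0$ for every $\omega\in L^1$ with spectrum in $[-\delta,\delta]$.*

(ii) *If also $p(s)=O(e^{-s})$ as $s\to\infty$, then $p=0$ almost everywhere.*

PROOF. For (i), write $\omega=\lambda*(k*\omega)$ by Lemma A.1 and use Fubini's theorem.

For (ii), let $\omega(s)=\{\sin(\delta s/4)/s\}^2$, whose spectrum is $[-\delta/2,\delta/2]$. The function $\Psi(\zeta)=\int p(s)\omega(s)e^{\zeta s}ds$ is continuous on the strip $0\le\operatorname{Re}\zeta\le1$ and holomorphic in its interior. By (i), it vanishes at the imaginary points with $|\zeta|\le\delta/2$. The reflection principle gives $\Psi\equiv0$. Hence $p\,\omega=0$ almost everywhere. □

PROOF OF LEMMA 3.2. Let $Z_1$ be standard normal in $\mathbb R^{d-1}$ and let $S_1$ be a $\chi_{N-d+1}$ variable, with $Z_1$, $S_1$ and $R$ independent. Differentiating the normal density gives, for $j=0,1$,
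$$
u_j(\eta,\tau):=\tau^j\partial_\theta^ju(0,\eta,\tau)=E\{S_1^j\,g_j(\eta+\tau Z_1,\tau S_1)\}. \tag{A.1}
$$
It also gives $|u_j|\le1$, $|\nabla_\eta u_j|\le1/\tau$ and, at every point, $|\partial_\theta u|\le1/\tau$.

We shall use the completeness of the normal family in the following form. If an expectation of the type (A.1), formed from a bounded function $g$, vanishes for all $\tau$ and all $\eta$ in an open set, then $g=0$ almost everywhere. Indeed, up to a positive factor that expectation is a Laplace transform in $(z,|z|^2+r^2)$, evaluated at $(\eta/\tau^2,-1/(2\tau^2))$.

(i) By (3.3), the identity
$$
E\{R^{-j}u_j(\eta,\sigma R)\}=0\qquad\text{for all }\eta,\sigma \tag{A.2}
$$
holds for $j=0$. If $ER^{-1}<\infty$, we may differentiate (3.3) at its minimum $\theta=0$, and (A.2) holds for $j=1$ too.

Fix $\eta$ and $\eta'$, and put $p(s)=u_j(\eta+\eta',e^s)-u_j(\eta,e^s)$. This function is bounded, continuous and $O(e^{-s})$. Apply Lemma A.2(ii), taking for $\lambda$ the law of $\log R$ reweighted by $R^{-j}$. We get $p\equiv0$. By completeness, $g_j(z+\eta',r)=g_j(z,r)$ almost everywhere, for each $\eta'$. Fubini's theorem now gives (i).

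(ii) The cone contains a ball of some radius $\rho$ about $(0,\eta_0,0)$, and all dilates of that ball. So for each $r$ there is an open set of $z$ for which the whole section $(z,r)$ lies in the cone. There $h\ge0$, and (i) gives $g_0(r)\ge0$ for almost every $r$.

By (A.1) and (A.2), $E\,g_0(RS_1)=0$. Since $RS_1$ has a positive density on $(0,\infty)$, we conclude that $g_0=0$. The ball is a union of sections on which $h\ge0$, so $h=0$ almost everywhere on it.

Consequently, for $|(\theta,\eta-\eta_0)|<\rho/2$ and all $\tau$,
$$
|\partial_\theta u(\theta,\eta,\tau)|\le\tau^{-1}E\big[\,|Z|\,1\{\tau|Z|\ge\rho/2\}\big]\le2N/\rho .
$$
For $|\eta-\eta_0|<\rho/2$ we may therefore differentiate (3.3) at $\theta=0$ without any moment condition. This gives $E\,\partial_\theta u(0,\eta,\sigma R)=0$ for all $\sigma$. The function $p(s)=\partial_\theta u(0,\eta,e^s)$ is bounded, continuous and $O(e^{-s})$, so it vanishes by Lemma A.2(ii). Completeness gives $g_1=0$. □

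We turn to known $\sigma$. Write $\bar P(y)=\int P(y,z)\,dz$. Let $\chi$ be a smooth nonincreasing function that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. The next lemma gives a first approximation to the function $G$ of Lemma 3.4.

LEMMA A.3. *Let $f$ have power tails and let $\gamma>0$. There is $H\in\Lambda^{-q}$, even in $y$, such that*
$$
|H|\le\gamma f\ \text{ outside a bounded set},\qquad\int hH\ge\int Df\ \text{ for all }h\in\mathcal H, \tag{A.3}
$$
*and $H\le0$. If $f$ is the density (3.4) and $C>\sqrt{\kappa/(\kappa+2)}$, the condition $H\le0$ can be replaced by $(|y|-C)\bar H(y)\ge0$ for all $y$.*

PROOF. Splitting the convolution integral according to which argument is longer, and using dominated convergence, we find that $(f*f)/f\to2$ at infinity. Choose $A$ with $f*f\le Af$. Put $\chi_s(x)=\chi(|x|/s)$ and
$$
\pi_s=f+Af(1-\chi_s),\qquad H=f*\pi_s-(2+A+\gamma/2)f .
$$
Since $\int hf=D(0)=0$, we have $\int hH=\int D\pi_s\ge\int Df$.

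At infinity, $(f*\pi_s)/f$ tends to $2+A+A\int f(1-\chi_s)$. Thus $\liminf H/f\ge-\gamma/2$ for every $s$. Moreover, for some $s_0$ we have $H\le0$ outside a ball. Since $\pi_s$ decreases with $s$, this holds outside the same ball for all $s\ge s_0$. On that ball $f*\pi_s\to f*f$ uniformly as $s\to\infty$, so for large $s$ we have $H\le0$ everywhere.

To check that $H\in\Lambda^{-q}$, fix a large $x$ and put $t=|x|/4$. Write
$$
f*\pi_s=(f\chi_t)*\pi_s+\{f(1-\chi_t)\}*\pi_s .
$$
Let $\partial^\alpha$ act on $\pi_s$ in the first term and on $f(1-\chi_t)$ in the second. Both terms are then $O(|x|^{-q-|\alpha|})$ at $x$.

Now let $f$ be the density (3.4), and let $f_1$ be the probability density proportional to $f(x)/(\kappa+|x|^2)$. Then $\bar f\propto(\kappa+y^2)^{-(\kappa+1)/2}$ and $\bar f_1\propto(\kappa+y^2)^{-(\kappa+3)/2}$. So $\bar f''/\bar f_1$ is a positive multiple of
$$
\{(\kappa+2)y^2-\kappa\}/(\kappa+y^2),
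$$
which increases with $|y|$ and is positive at $C$. Put
$$
\lambda_C=\bar f''(C)/\bar f_1(C)>0,\qquad H_0=\partial_y^2f-\lambda_Cf_1 .
$$
Then $H_0\in\Lambda^{-q-2}$, and $\bar H_0$ has the sign of $|y|-C$. By (3.2), $\int h\,\partial_y^2f=\partial_\theta^2D(0)\ge0$. A positive multiple of $H_0$ will therefore serve as $H$, once we show that for some $c>0$
$$
-\int hf_1\ge c\int Df\qquad\text{for all }h\in\mathcal H. \tag{A.4}
$$

Put $\alpha=\kappa/2$ and $t=\sqrt\kappa\,|\zeta|$. In terms of the usual Bessel functions, $\hat f(\zeta)=t^\alpha K_\alpha(t)/\{2^{\alpha-1}\Gamma(\alpha)\}$, and $\hat f_1$ is the same expression with $\alpha+1$ in place of $\alpha$. We use the representation of Grosswald (1976) [see also Ismail (1977)]: for $\alpha,t>0$,
$$
\frac{K_{\alpha-1}(t)}{tK_\alpha(t)}=\int_0^\infty\frac{p(v)}{v(t^2+v)}\,dv,\qquad p(v)=\frac{2}{\pi^2\{J_\alpha^2(\sqrt v)+Y_\alpha^2(\sqrt v)\}} .
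$$
Together with $K_{\alpha+1}(t)=K_{\alpha-1}(t)+2\alpha K_\alpha(t)/t$, it gives
$$
\frac{\hat f_1}{\hat f}=1+\frac{tK_{\alpha-1}(t)}{\kappa K_\alpha(t)}=1+\int_0^\infty(1-e^{-st^2})\,\ell(s)\,ds,\qquad\ell(s)=\frac1\kappa\int_0^\infty p(v)e^{-vs}\,dv .
$$
In particular $\int\min(1,s)\,\ell(s)\,ds<\infty$. Since $p(v)\ge cv^\alpha$ on $(0,1]$, we also have $\ell(s)\ge c's^{-\alpha-1}$ for $s\ge1$.

Let $n_s$ be the $N(0,2\kappa sI)$ density. Fourier inversion yields
$$
f_1=f+\int_0^\infty(f-n_s*f)\,\ell(s)\,ds .
$$
The integral converges in $L^1$, because $\|f-n_s*f\|_1=O(\min(1,s))$. Since $D(0)=0$,
$$
-\int hf_1=\int D(x)\int_0^\infty n_s(x)\ell(s)\,ds\,dx .
$$
The range $\langle x\rangle^2\le s\le2\langle x\rangle^2$ contributes at least a constant times $\langle x\rangle^{-d-\kappa}$ to the inner integral. This proves (A.4). □

PROOF OF LEMMA 3.4. We alter $H$ by small functions of low frequency, whose effect on $\int hH$ can be bounded in terms of $D$. Throughout, $C\ge c_0$, where $c_0=\sqrt{\kappa/(\kappa+2)}$ for the density (3.4) and $c_0=1$ otherwise. The letters $A$ and $A_1$ denote constants that depend only on $f$, and $A$ may change from line to line.

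Take $\delta$ and $k$ from Lemma A.1 for the density $f$. Suppose that $Q$ has spectrum in the ball of radius $\delta$, and that $|Q|\le f*\pi$ for a finite measure $\pi$. Then $Q=f*k*Q$ and $|k*Q|\le Af*\pi$. Since $D\ge0$,
$$
\Big|\int hQ\Big|=\Big|\int D\,(k*Q)\Big|\le A\int D\,(f*\pi),\qquad h\in\mathcal H. \tag{A.5}
$$

Put $n=q+d$. Choose even functions $b$ on $\mathbb R$ and $w_1$ on $\mathbb R^{d-1}$, with spectra in balls of radius $\delta/4$, such that
$$
b\asymp\langle y\rangle^{-n},\qquad |b'|\le Ab,\qquad w_1\asymp\langle z\rangle^{-n},\qquad|\nabla w_1|\le Aw_1 .
$$
They are obtained by convolving $(1+|\cdot|^2)^{-n/2}$ with an even Schwartz probability density of small spectrum.

Let $B(y)=\int_0^yb$ and $b_C(y)=B(y-C)B(y+C)b(y)$. The function $b_C$ is even, has spectrum in $[-3\delta/4,3\delta/4]$ and has the sign of $|y|-C$. Uniformly in $C\ge c_0$,
$$
A^{-1}\min\big(1,\big||y|-C\big|\big)\,b(y)\le|b_C(y)|\le Ab(y). \tag{A.6}
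$$

Let $\gamma>0$ be small, and take $H$ from Lemma A.3, using the second version when $f$ is (3.4).

*Step 1: removing the tails.* Fix a radial Schwartz function $\beta$ with spectrum in the ball of radius $\delta$ and with $\hat\beta=1$ near 0. It has integral 1, and all its moments of positive order vanish. By Taylor's formula, $P\mapsto P-\beta*P$ therefore maps $\Lambda^0$ continuously into the Schwartz space. Indeed, the remainder of order $j$ in the expansion of $P(x-x')$ about $x$ is $O(\langle x'\rangle^{2j}\langle x\rangle^{-j})$, and the same bound holds for the derivatives of $P$. The corresponding statement holds on $\mathbb R$ for $\bar\beta$.

For $L_2\ge L_1$, put
$$
P=H\,\{1-\chi(|y|/L_1)\chi(|z|/L_2)\},\qquad H_1=H-\beta*P=(H-P)+(P-\beta*P).
$$
Then $H_1$ is a Schwartz function, even in $y$. For large $L_1$ we have $|P|\le\gamma f$, and hence $|\beta*P|\le A\gamma f$. By (A.3) and (A.5),
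$$
\int hH_1\ge(1-A\gamma)\int Df,\qquad h\in\mathcal H. \tag{A.7}
$$

Let $g(y)=\bar H(y)\chi(|y|/L_1)$. As $L_2\to\infty$, the function $\bar H-\bar P$ converges to $g$ with all derivatives, and its support stays in a fixed interval. As $L_1\to\infty$, $\bar H-g\to0$ in $\Lambda^0$, because $\bar H\in\Lambda^{d-1-q}$. Since $\bar H_1=(\bar H-\bar P)+(\bar P-\bar\beta*\bar P)$, we can fix first $L_1$ and then $L_2$ so that
$$
|\bar H_1-g|+|\bar H_1'-g'|\le\gamma b. \tag{A.8}
$$

For the density (3.4), Lemma A.3 gives
$$
(|y|-C)\,g(y)\ge0\qquad\text{for all }y. \tag{A.9}
$$
In the general case $g\le0$, and $g$ vanishes for $|y|\ge2L_1$. Then (A.9) holds for all $C>C_*:=\max(1,2L_1)$, and neither $H$ nor $L_1$ depends on $C$. In both cases $g(C)=0$.

*Step 2: averaging in $z$.* For $L_3\ge1$, put $w(z)=w_1(z/L_3)$ and
$$
G_1(y,z)=\int H_1(y,z')\,w(z-z')\,dz',\qquad f_w(y,z)=\int f(y,z')\,w(z-z')\,dz' .
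$$
Applying (A.7) to the translates of $h$ and integrating against $w$ gives
$$
\int hG_1\ge(1-A\gamma)\int Df_w. \tag{A.10}
$$
The range $|z'|\le1$ shows that $f_w(y,z)\ge A^{-1}b(y)w(z)$.

We also have $|w(z-z')-w(z)|\le AL_3^{-1}\langle z'\rangle^{n+1}w(z)$. Since $H_1$ is a Schwartz function, (A.8) allows us to fix $L_3$ so large that
$$
G_1(y,z)=w(z)\{g(y)+\Delta(y,z)\},\qquad|\Delta|+|\partial_y\Delta|\le2\gamma\,b(y),
$$
for all $(y,z)$. The function $\Delta$ is even in $y$.

*Step 3: correcting the sign.* Put $\Delta_1(y,z)=\Delta(y,z)-\Delta(C,z)b(y)/b(C)$. This function vanishes at $y=\pm C$, and $|\Delta_1|+|\partial_y\Delta_1|\le A\gamma b(y)$. The mean value theorem and (A.6) give $|\Delta_1|\le A_1\gamma|b_C|$. Define
$$
Q(y,z)=A_1\gamma\,b_C(y)w(z)-G_1(C,z)\,b(y)/b(C),\qquad G=G_1+Q .
$$
Then $G=w\,\{g+\Delta_1+A_1\gamma b_C\}$. By (A.9) and the bound on $\Delta_1$, this function satisfies (3.5).

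The function $G_1(C,\cdot)$ is a convolution with $w$, so its spectrum lies in that of $w$. Hence $Q$ has spectrum in the ball of radius $\delta$. Moreover $|Q|\le A\gamma\,bw\le A\gamma f_w$. By (A.5) and (A.10),
$$
\int hG\ge(1-A\gamma)\int Df_w .
$$
As $A$ depends only on $f$, we may choose $\gamma=1/(2A)$ at the outset. Finally, $f_w\ge cf$ for some $c>0$, so a positive multiple of $G$ satisfies (3.6). □

PROOF OF THEOREM 4.1. (i) Let $\psi$ be as good as $\phi$. By Lemma 3.2(i), $g_0$ and $g_1$ are functions of $r$. By (A.1) and (A.2),
$$
E\{(S_1/R)^j\,g_j(\sigma RS_1)\}=0\qquad\text{for all }\sigma>0,\ j=0,1 .
$$
So Lemma A.2(i) applies to both of the functions $s\mapsto g_j(e^s)$. For small $\delta$, the probability density $\omega(s)\propto\{\sin(\delta s/4)/s\}^2$ and all its translates are orthogonal to them. That is, $\int\omega(s)g_j(e^sr)\,ds=0$ for all $r$.

We now average over the scale group, as in the Hunt–Stein argument [Lehmann and Romano (2005), Chapter 8]. Put $\psi^*(x)=\int\omega(s)\psi(e^sx)\,ds$. Since $\phi$ is scale invariant, $\psi^*$ is as good as $\phi$. By the choice of $\omega$, the functions $g_0$ and $g_1$ belonging to $\psi^*-\phi$ vanish. Lemma 3.3 gives
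$$
\int\omega(s)\,h(e^sx)\,ds=0\qquad\text{for almost every }x .
$$
On almost every ray, $\phi$ is identically 0 or identically 1, so $h$ has one sign there. As $\omega>0$ almost everywhere, $h=0$ almost everywhere.

(ii) We use the construction of Matthes and Truax (1967). On a section, consider the tests that have the same average as $\phi$. Among them, the average of $y$ times the test is largest and smallest for the two one-sided tests.

Slide an acceptance interval of the required probability from one end of $[-r,r]$ to the other. Unless that probability is 0 or 1, this first moment varies continuously and strictly monotonically. So on each section an essentially unique interval test matches the averages of $\phi$ and $y\phi$. It depends measurably on these averages, and thus we obtain a test $\psi$ with the interval property.

On a section, the density of $W$ is
$$
\sigma^{-N}f_0\{(|z-\eta|^2+r^2-2\theta y+\theta^2)/\sigma^2\}.
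$$
It is constant if $\theta=0$, so $\psi$ and $\phi$ have the same rejection probability at null points. It is strictly convex in $y$ if $\theta\ne0$. The chord argument of Lemma 3.3 then shows that $\psi$ has strictly greater power, unless $\phi=\psi$ almost everywhere. □
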